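\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,latexsym}
\usepackage{algorithm,algpseudocode}

\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\def\eps{\epsilon}
\def\Re{\mathbb{R}}
\def\Ze{\mathbb{Z}}
\def\vol{\operatorname{vol}}
\def\Co{\operatorname{Co}}

\title{Nearly tight exponents for computing whole Pareto fronts of convex
integer and mixed integer black-box problems in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
\begin{abstract}
We study how many function evaluations are needed to compute the whole Pareto
front of a convex, possibly nonsmooth, constrained problem with $q$ objectives
and a fixed number of variables, when the integer variables cannot be relaxed.
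For $n$ integer variables in $[0,R]$ and a front with $K$ points, we list the
front exactly with $(qK)^{n(n+1)/2}$ evaluations, up to a factor
polylogarithmic in $R$. For fixed $n\ge3$ and $q\ge2$, and up to such factors,
we prove that the optimal exponent of $K$ lies between $\mu-3n+5$ and
$\mu=\min\{\lfloor q/2\rfloor,n(n+1)/2\}$. It equals $\lfloor q/2\rfloor$
whenever this number is at most $2+\lfloor(n-2)^2/4\rfloor$. Thus additional
objectives raise the exponent until there are about $n^2$ of them, and then
stop doing so. For convex Lipschitz problems with positive objectives,
$n_z\ge1$ integer and $n_c$ continuous variables, we approximate the front
within a factor $1+\eps$, with constraint violation at most $\eps$, using
$(q/\eps)^\nu$ evaluations up to logarithmic factors, where
$\nu=(n_z+1)(n_z+2n_c)/2$. Any such approximation may need
$\Omega(q^{\nu-n_c-2n_z+2})$ points. The upper bounds follow from a theorem on
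mixed integer points in intersections of convex sets.
\end{abstract}
}

\par\medsk ip
{\bf AMS} 90C29, 90C11, 90C56, 90C60, 52A35

\section{Introduction}
When a design is assessed by a simulation program, one run typically returns
several conflicting performance measures and no derivatives. Some design
variables count components, so the program accepts only integer values for
them. An ``{\em a posteriori}'' method is expected to show the decision maker
all the available trade-offs. Its output should contain good points, and no
relevant part of the Pareto front should be missing from it.

This paper determines, nearly exactly, the exponent that governs the cost of
the second requirement for convex problems of the form
\begin{equation}\label{prob}
\begin{array}{ll}
\min & F(x)=(f_1(x),\dots,f_q(x))^\top\\
s.t. & g_j(x)\le0,\quad j=1,\dots,m,\\
     & x\in X\cap Z,
\end{array}
\end{equation}
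where $q\ge2$, $n=n_z+n_c$, $R\ge2$ is an integer, and
\[
X=[0,R]^n,\qquad Z=\Ze^{n_z}\times\Re^{n_c}.
\]
The feasible set is denoted by $\cal F$. One {\em evaluation} returns the
values of all the $f_i$ and $g_j$ at one point of $X\cap Z$.

Among derivative-free methods, DMS \cite{dms}, DFMO \cite{dfmo} and
DMulti-MADS \cite{dmulti} evolve lists of nondominated points. Liuzzi and
Lucidi \cite{source} extend this approach to mixed integer problems with any
number of objectives, moving the integer variables along primitive directions.
Their analysis concerns stationarity of the listed points, as do the complexity
bounds for smooth continuous problems in \cite{cdgr,ll25}. For a convex integer
problem, testing all the primitive directions does certify that one point is
Pareto optimal. However, for $n\ge2$ this takes on the order of $R^n$
evaluations, which is comparable to enumerating the box.

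For one convex objective much more is known. Larson et al.\ \cite{larson}
certify global optimality from values at integer points, and Veselov et al.\
\cite{veselov} show that $O(\log R)$ comparisons suffice in fixed dimension.
Mixed integer oracles that accept fractional points are studied in
\cite{basu,kerger}.

For several objectives, the standard exact scheme covers the region not yet
dominated by boxes. It finds a front of $K$ points by solving
$O(K^{\lfloor q/2\rfloor})$ scalar problems \cite{klv,krsv}. Ehlers
\cite{ehlers} shows that every final box must be examined if the oracle is an
arbitrary monotone feasibility test, an argument that does not apply to convex
functions of a few variables. For explicit linear data, generating functions
give enumeration algorithms in fixed dimension \cite{dhk,bp}. The approximate
fronts of Papadimitriou and Yannakakis \cite{py} have size polynomial in
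$1/\eps$, with exponent $q-1$. Under convexity, an exponent independent of $q$
can be deduced from the Helly number $2^{n_z}(n_c+1)$ of $Z$ \cite{doignon,aw},
but it is exponential in $n_z$.

We show that the correct exponent is quadratic. Let
\begin{equation}\label{nu}
\nu=\sum_{k=0}^{n_z}(k+n_c)=\frac{(n_z+1)(n_z+2n_c)}{2}.
\end{equation}
For convex problems in fixed dimension we obtain the following results.
\begin{enumerate}
\item[-] If $n_c=0$, the exact front can be listed with
$(qK)^{n(n+1)/2}(\log R)^{O(1)}$ evaluations. This is polynomial in the size
of the output for any number of objectives and constraints
(Theorem \ref{exact}).
\item[-] If $n_c=0$, $n\ge3$ and $q$ is fixed, the best exponent of $K$ in a
bound polylogarithmic in $R$ is within $3n-5$ of
$\min\{\lfloor q/2\rfloor,n(n+1)/2\}$. It is exactly $\lfloor q/2\rfloor$ when
$\lfloor q/2\rfloor\le2+\lfloor(n-2)^2/4\rfloor$ (Theorem \ref{lowexact}).
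In that range convexity does not improve the exponent of the box scheme, even
for randomized methods. For example, three variables and four objectives
already require $\Omega(K^2)$ evaluations.
\item[-] For mixed integer problems with Lipschitz data and positive
objectives, an approximation with relative error and constraint violation at
most $\eps$ can be computed with $(q/\eps)^\nu$ evaluations, up to logarithmic
factors (Theorem \ref{approx}). For $n_z\ge1$, it may have to contain
$\Omega(q^{\nu-n_c-2n_z+2})$ points (Theorem \ref{lowapprox}).
\end{enumerate}
In both settings the ratio of the lower to the upper exponent is $1-O(1/n_z)$,
uniformly in $q$ and $n_c$ respectively.

The upper bounds rest on Theorem \ref{trans}: about $N^\nu$ points of $Z$ meet
all the intersections of $N$ convex sets that contain a small ball centered in
$Z$. We branch on lattice hyperplanes as in Lenstra's algorithm \cite{lenstra}.
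The new step is to show that the intersections of $N$ convex sets in $\Re^d$
take only about $N^d$ different shapes and positions. The quantitative Helly
theorem \cite{bkp} would give $N^{2d}$. Our proof uses the regions of Macbeath
\cite{macbeath} and a geometric grid of slacks, a device used in \cite{chkm} to
count vertices of integer hulls. The closest geometric results we know are the
fractional Helly theorems for lattice sets \cite{bm} and for volume \cite{fjt},
which do not give these counts. The lower bounds use a digit-by-digit
description of a parabola, in the spirit of the polyhedral approximation of the
disk in \cite{btn}. In our construction each integer variable allows almost all
the other variables to be used again.

\subsection{Notations and preliminary material}
We write $u\leqq v$ if $u_i\le v_i$ for all $i$, and $\Co(A)$ for the convex
hull of $A$. Symmetric sets are symmetric about the origin. The letter $c$
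denotes positive constants, not always the same, that depend only on the
dimension unless otherwise stated. We count evaluations and make no claim on
arithmetic cost.

\begin{ass}[Convexity]\label{convex}
The functions $f_i$ and $g_j$ are convex on $X$.
\end{ass}

\begin{definition}[Complete list]
A point $x\in\cal F$ dominates $y\in\cal F$ if $F(x)\leqq F(y)$ and
$F(x)\ne F(y)$. Undominated feasible points are Pareto optimal, and their
images form the Pareto front. A complete list is a set of Pareto optimal
points whose image is the whole front.
\end{definition}

With continuous variables the front is usually infinite. The next assumption
and definition are used only for the approximation results.

\begin{ass}[Bounded data]\label{bounded}
A number $M\ge R$ is known such that, on $X$, we have $1\le f_i\le M$ and all
the $f_i$ and $g_j$ are $M$-Lipschitz in the maximum norm.
\end{ass}

\begin{definition}[$\eps$-Pareto list]
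An $\eps$-Pareto list is a finite set $L\subseteq X\cap Z$ on which all the
$g_j$ are at most $\eps$, such that every $x\in\cal F$ has an $x'\in L$ with
$F(x')\leqq(1+\eps)F(x)$.
\end{definition}

We shall use four classical facts.
\begin{itemize}
\item[(J)] (John's theorem.) For every convex body $C\subset\Re^d$ there are a
point $o$ and a symmetric ellipsoid $E$ with $o+E\subseteq C\subseteq o+dE$.
\item[(H)] If $p$ is the lexicographic minimum of the intersection of finitely
many compact convex sets in $\Re^d$, then it is the lexicographic minimum of
the intersection of at most $d$ of them. This is Helly's theorem, applied after
adding the convex set of points lexicographically smaller than $p$.
\item[(F)] (Flatness theorem, see \cite{kl}.) If a convex body in $\Re^d$ misses
a translate $\Lambda$ of a full-rank lattice, then some nonconstant affine
function is integral on $\Lambda$ and varies by at most $c$ on the body.
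\item[(S)] (\cite[Theorem 6.4.9]{gls}.) Let a rational polyhedron be defined by
inequalities of encoding length at most a known $\ell$. Then exact separation
and exact linear optimization can each be done with a number of calls to an
oracle for the other that is polynomial in the dimension, in $\ell$, and in the
length of the input vector.
\end{itemize}

\section{The continuous case}
Integrality plays no role in this section. For a symmetric compact convex set
$V\subset\Re^d$ let
\[
w_j(V)=\max\{v_j:\ v\in V,\ v_1=\dots=v_{j-1}=0\},\qquad j=1,\dots,d.
\]
Let $v^j$ be the lexicographically smallest maximizer, and put
$V^\diamond=\Co\{\pm v^1,\dots,\pm v^d\}$. For a compact convex set $A$ and
$x\in A$, let
\[
V_A(x)=\{v:\ x+v\in A,\ x-v\in A\}
\]
be the Macbeath region of $A$ at $x$, translated to the origin.

\begin{lemma}\label{facts}
\begin{itemize}
\item[(i)] $\frac{2^d}{d!}\prod_jw_j(V)=\vol V^\diamond\le\vol V\le
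2^d\prod_jw_j(V)$.
\item[(ii)] If $V\subseteq V'$ are symmetric convex bodies and
$\vol V\ge\tau\vol V'$, then $(\tau/d)V'\subseteq V$. In particular,
$V\subseteq cV^\diamond$.
\item[(iii)] The function $w(x)=w_j(V_A(x))$ is concave on $A$ and has compact
superlevel sets. If $x'-x\in\lambda V_A(x)$ with $0\le\lambda\le1$, then
$|w(x')-w(x)|\le\lambda w(x)$.
\end{itemize}
\end{lemma}
{\bf Proof}. By the Brunn--Minkowski inequality, the central section of a
symmetric convex set is the largest among parallel sections. Applying this
successively to the coordinate hyperplanes gives the upper bound in (i). The
equality holds because the $v^j$ form a triangular matrix.

For (ii), suppose $\lambda V'\not\subseteq V$. Then in some unit direction the
support values satisfy $h_V<\lambda h_{V'}$. Let $a$ be the area of the central
section of $V'$ orthogonal to this direction. We have $\vol V\le2h_Va$ and
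$\vol V'\ge2h_{V'}a/d$, so $\vol V<d\lambda\vol V'$.

For (iii), the set $\{(x,v):x\pm v\in A\}$ is compact and convex, which gives
the first assertion. Write $x'=x+\lambda v$ with $v\in V_A(x)$. Then
$x'=(1-\lambda)x+\lambda(x+v)$ and $(1+\lambda)x=x'+\lambda(x-v)$. The
inequality follows because $w$ is concave and nonnegative. $\hfill\Box$
\par\medskip

Let $A_1,\dots,A_N\subseteq[-R,R]^d$ be compact and convex, and let
$0<\rho\le1$. Write $V_i=V_{A_i}$ and $w_{ij}(x)=w_j(V_i(x))$. For a small
rational $\eta>0$, let $\Theta$ be the set of integer powers of $1+\eta$ in
$[\rho/(2d),R]$.

\begin{definition}[Model]\label{model}
Choose indices $i_1,\dots,i_d$, not necessarily distinct, and a number
$b\in\{1,\dots,d\}$. For each $l\le b$ choose $j_l\in\{1,\dots,d\}$ and
$t_l\in\Theta$. Let $p$ be the lexicographic minimum of
\[
\bigcap_{l=1}^b\{x\in A_{i_l}:\ w_{i_lj_l}(x)\ge t_l\},
\qquad\text{and let}\qquad
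Q=\Big(\bigcap_{l=1}^dV_{i_l}(p)\Big)^\diamond .
\]
The pair $(p,Q)$ is a model if $p$ exists, lies in all the $A_{i_l}$, and
$\vol Q>0$.
\end{definition}

A model depends on only $d$ of the sets, although it specifies both a position
and a shape.

\begin{proposition}\label{shapes}
There are constants $\eta$ and $c_0\ge1$, depending only on $d$, with the
following property. There are at most $c(N\log(R/\rho))^d$ models. If
$I\ne\emptyset$ and $C=\bigcap_{i\in I}A_i$ contains a Euclidean ball of radius
$\rho$, then for some model $C\subseteq p+c_0Q$ and $C$ contains a translate of
$Q/c_0$.
\end{proposition}
{\bf Proof}. The count follows from the definition. By (J), after a translation
$E\subseteq C\subseteq dE$. Norms and orthogonality below refer to the
Euclidean structure with unit ball $E$, while the functions $w_j$ and the
lexicographic order keep their original meaning. Since $C-C\subseteq2dE$ and
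$E\subseteq V_i(0)$, we have $\rho/d\le w_{ij}(0)\le R$ for $i\in I$. The
constants in Steps 1--3 do not depend on $\eta$.

\underline{Step 1: reduction to boundedly many sets}. Take a $1/2$-net, of size
at most $c$, of the sphere of radius $d+1$. For each point $u$ of the net choose
$i\in I$ with $u\notin A_i$, and let $I'$ be the set of chosen indices. Put
$\beta=2d+2$. If $\|x\|=\beta$, some point of the net is the midpoint of $x$ and
a point of $E$, so $x$ is outside the corresponding $A_i$. By convexity,
\begin{equation}\label{beta}
\bigcap_{i\in I'}A_i\subseteq\beta E,\qquad|I'|\le c.
\end{equation}

\underline{Step 2: a region far from the boundaries}. Let
\[
C_0=\Big\{x\in\bigcap_{i\in I'}A_i:\ w_{ij}(x)\ge\tfrac12w_{ij}(0)
\text{ for all }i\in I'\text{ and all }j\Big\}.
\]
Take $x\in C_0$ and $i\in I'$. Since $-x/\beta\in E\subseteq A_i$, convex
combinations with this point give $V_i(x)\subseteq(\beta+1)V_i(0)$. By Lemma
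\ref{facts}(i), $\vol V_i(x)\ge\vol V_i(0)/(2^dd!)$. Hence Lemma \ref{facts}(ii)
gives a constant $\kappa>0$ such that
\begin{equation}\label{compare}
\kappa E\subseteq\kappa V_i(0)\subseteq V_i(x)\subseteq(\beta+1)V_i(0)
\qquad(x\in C_0,\ i\in I').
\end{equation}

\underline{Step 3: choice of the thresholds}. For a set $B$ of $b$ pairs $(i,j)$
with $i\in I'$ and $1\le b\le d$, put $V_B=\bigcap_{(i,j)\in B}V_i(0)$. Call $B$
{\em degenerate} if $W\cap\eta^{-1}E\subseteq V_B$ for some subspace $W$ of
dimension $d-b+1$. Choose each $t_{ij}$ independently and uniformly in
$\Theta\cap[w_{ij}(0)/2,w_{ij}(0)]$. For $\eta\le1/10$ there are at least
$1/(2\eta)$ choices. We claim that, for degenerate $B$, the event
\begin{equation}\label{event}
\text{some }x\in C_0\text{ satisfies }w_{ij}(x)=t_{ij}
\text{ for all }(i,j)\in B
\end{equation}
has probability at most $c\eta$.

Since $\dim W^\perp=b-1$, the ball $\beta E\supseteq C_0$ is covered by
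$c\eta^{1-b}$ translates of $\eta E+(W\cap E)$, a subset of $2\eta V_B$. If
$x,x'\in C_0$ lie in the same translate and $(i,j)\in B$, then
\[
x'-x\in4\eta V_B\subseteq(4\eta/\kappa)V_i(x).
\]
For $\eta\le\kappa/8$, Lemma \ref{facts}(iii) gives
$|w_{ij}(x')-w_{ij}(x)|\le(4\eta/\kappa)w_{ij}(x)$. So on the part of $C_0$ in
one translate, $w_{ij}$ takes at most $c$ values that belong to $\Theta$.
Therefore (\ref{event}) holds for at most $c\eta^{1-b}$ of the at least
$(2\eta)^{-b}$ choices of $(t_{ij})_{(i,j)\in B}$, which proves the claim.

There are at most $c$ sets $B$. We now fix $\eta<1/\beta$ so small that the
union bound is less than one, and we fix thresholds for which (\ref{event})
fails for every degenerate $B$.

\underline{Step 4: the position}. The constraints $x\in A_i$,
$w_{ij}(x)\ge t_{ij}$, indexed by the pairs $(i,j)$ with $i\in I'$, define a
subset of $C_0$ that contains $0$. Let $p$ be its lexicographic minimum. By (H)
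there is an inclusion-minimal set $B$ of constraints with the same minimum and
with $1\le b=|B|\le d$. By (\ref{compare}), $p$ is interior to each $A_i$,
$i\in I'$, so the $w_{ij}$ are continuous at $p$. A constraint with
$w_{ij}(p)>t_{ij}$ would hold near $p$, and by convexity it could be dropped
from $B$. Thus all the constraints in $B$ are active at $p$. By Step 3, $B$ is
not degenerate.

\underline{Step 5: the shape}. We construct vectors $u^l$ and linear functionals
$\phi_l$ for $l=1,\dots,d$. Let $W_l$ be the common kernel of
$\phi_1,\dots,\phi_{l-1}$, so that $\dim W_l\ge d-l+1$. For $l\le b$,
nondegeneracy gives $u^l\in W_l\cap\eta^{-1}E$ outside $V_i(0)$ for some index
$i$ occurring in $B$. For $l>b$, take any $u^l\in W_l$ of norm $1/\eta$. By
(\ref{beta}) it is outside $V_i(0)$ for some $i\in I'$. In either case choose
$\phi_l$ with $|\phi_l|\le1$ on this $V_i(0)$ and $\phi_l(u^l)>1$.

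The matrix $(\phi_l(u^{l'}))$ is triangular, with diagonal entries greater than
one. In orthonormal coordinates the $\phi_l$ have norm at most one, and by
Hadamard's inequality their determinant is at least $\eta^d$ in absolute value.
By Cramer's rule, $\{v:|\phi_l(v)|\le1\text{ for all }l\}\subseteq cE$.

Take the model given by the $b$ constraints in $B$ and the $d-b$ indices used
for $l>b$. By (\ref{compare}), the intersection of the corresponding $V_i(p)$
lies between $\kappa E$ and $cE$. By Lemma \ref{facts}(ii),
$E/c\subseteq Q\subseteq cE$. Since $p\in\beta E$ and
$E\subseteq C\subseteq dE$, the result follows. $\hfill\Box$

\section{The transversal approach}
We now combine Proposition \ref{shapes} with the flatness theorem.

\begin{theorem}\label{trans}
Let $A_1,\dots,A_N\subseteq[-R,R]^n$ be compact and convex, and let
$0<\rho\le1$. There is a set $T\subset Z$ with
$|T|\le c(N\log(R/\rho))^\nu$ that meets every intersection
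$\bigcap_{i\in I}A_i$, $I\ne\emptyset$, containing a ball of radius $\rho$
centered in $Z$.

Suppose also that the $A_i$ are rational polytopes, defined by inequalities of
encoding length at most a known $\ell\ge\log(R/\rho)$. Then $T$ can be computed
with at most $cN^\nu\ell^c$ linear optimizations over individual sets $A_i$.
If the sets are supplied one at a time, the successive sets $T$ are nested and
the same bound holds for the total number of optimizations.
\end{theorem}
{\bf Proof}. Call {\em flat} the affine hull $H$ of a nonempty set of integer
points in $[-R,R]^{n_z}$. By induction on $k=\dim H$ we construct a set $T(H)$
that has the required property for balls centered in
$Z\cap(H\times\Re^{n_c})$. Then $T=T(\Re^{n_z})$. If $k+n_c=0$, take $T(H)=H$.

Otherwise, parametrize $H$ by $k$ coordinates corresponding to a largest minor,
in absolute value, of a basis of its direction space. The remaining coordinates
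are affine functions of these, with slopes at most one in absolute value. This
identifies $H\times\Re^{n_c}$ with $\Re^{k+n_c}$, and the section of each ball
under consideration contains a ball of radius $\rho/n$. Form the models of the
sets $A_i\cap(H\times\Re^{n_c})$ for this radius. For each model $(p,Q)$ put
$Q'=Q/(2c_0)$ and distinguish two cases.
\begin{itemize}
\item[(a)] Every translate of $Q'$ in $H\times\Re^{n_c}$ meets $Z$. Cover
$p+c_0Q$ by at most $c$ translates of $Q'$, and put in $T(H)$ one point of $Z$
from each.
\item[(b)] Some translate misses $Z$. Then $k\ge1$, and the projection of this
translate onto $H$ contains no integer point. By (F), the integer points in the
projection of $p+c_0Q$ lie in at most $c$ hyperplanes of $H$. Those in
$[-R,R]^{n_z}$ are therefore covered by at most $c$ flats $H'$ of dimension less
than $k$. Add all the sets $T(H')$ to $T(H)$.
\end{itemize}
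Let $C$ be the section of an intersection that contains a ball as above, with
center $x$, and take the model given by Proposition \ref{shapes}. In case (a),
$C$ contains a set $o+2Q'$ with $o\in p+c_0Q$. The translate of $Q'$ covering
$o$ lies in this set, so $C$ meets $T(H)$. In case (b),
$x\in H'\times\Re^{n_c}$ for one of the flats $H'$, and the induction hypothesis
applies.

A flat of dimension $k$ has at most $c(N\log(R/\rho))^{k+n_c}$ models, and each
model produces at most $c$ points or smaller flats. By (\ref{nu}), the whole
recursion involves at most $c(N\log(R/\rho))^\nu$ models and points.

For the second part, (S) provides separation oracles for the $A_i$. The
condition $w_{ij}(x)\ge t$ says that some $v$ satisfies
\[
x\pm v\in A_i,\qquad v_1=\dots=v_{j-1}=0,\qquad v_j\ge t.
\]
The thresholds and the equations of the flats have encoding length at most
$c\ell$. Hence $p$, and then the vertices of $Q$, are obtained from at most $c$
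linear programs with at most $c$ variables. Their inequalities have encoding
length at most $c\ell$ and can be separated with at most $c$ calls to the
separation oracles. By (S), each choice in Definition \ref{model} costs at most
$c\ell^c$ optimizations. Cases (a) and (b) need no oracle. Finally, if all
choices are made by fixed rules, adding a set only adds models to the
recursion, and the earlier computations are reused. $\hfill\Box$

\section{The algorithm}
We need a procedure for scalar problems. The following lemma is essentially due
to \cite{veselov}. We include a proof that covers strict constraints and
evaluates only points in the box.

\begin{lemma}\label{scalar}
Consider the minimization of a convex function over the integer points of a box
with integer vertices and sides at most $R$, subject to finitely many convex
constraints $\psi\le\theta$ or $\psi<\theta$. If one evaluation gives all the
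function values at a point, then $c\log R$ evaluations at integer points of the
box suffice to find a solution or detect infeasibility.
\end{lemma}
{\bf Proof}. On the finite set of integer points, $\psi<\theta$ is equivalent to
$\psi\le\theta-\delta$ for a small $\delta>0$. After this replacement, order the
points lexicographically by the positive parts of the constraint violations,
followed by the objective. This total preorder $\preceq$ can be evaluated
without knowing $\delta$, and we seek a least element. Since its components are
convex, it has the following property: if $x\preceq y$ for all $x\in S$, and $y$
is a convex combination of $S\cup\{z\}$ with positive weight on $z$, then
$y\preceq z$.

We argue by induction on the dimension $k$ of an affine subspace $H$ spanned by
integer points of the box. The case $k=0$ takes one evaluation. For $k\ge1$ we
maintain a polytope $P$, initially the section of the box by $H$, such that each
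discarded integer point is no better than an evaluated one. By (J), choose
coordinates in $H$ with $E\subseteq P\subseteq kE$, where $E$ is the unit ball.
Let $\eta>0$ be a small constant. If some translate of $\eta E$ contains no
integer point, then by (F) the integer points of $P$ lie in at most $c$
hyperplanes, and we finish by induction.

Otherwise, round an $\eta$-net of the sphere of radius $1/4$ to integer points.
This gives a set $S$ with $|S|\le c$ and
$(1/4-2\eta)E\subseteq\Co(S)\subseteq(1/4+\eta)E$. Evaluate $S$, let $y$ be a
worst point of $S$, and write $y=\|y\|u$ with $\|u\|=1$. Let $z\in P$ be an
integer point with $u^\top z\ge1/2$. Put $\lambda=1/(32(k+1)^2)$ and
$y'=y-\lambda(z-y)$. If $\|y\|<1/8$, then $\|y'\|\le9/64$. If $\|y\|\ge1/8$,
then $y^\top(z-y)\ge3/64$, so $\|y'\|^2\le(1/4+\eta)^2-\lambda/16$. For small
$\eta$ we get $y'\in\Co(S)$ in both cases. Since
$(1+\lambda)y=y'+\lambda z$, it follows that $y\preceq z$.

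We may thus replace $P$ by $P\cap\{u^\top x\le1/2\}$, which removes a constant
fraction of its volume. Whenever such a cut is made, $P$ contains a
$k$-dimensional integer simplex, whose volume in the original metric is at
least $1/k!$. So there are at most $c\log R$ cuts. $\hfill\Box$
\par\medskip

Let $n_c=0$. Every integer polytope in $X$ is defined by integer inequalities
$a^\top x\le a_0$ with $\|a\|_1\le R^c$. Hence there is a rational
$\rho=R^{-c}$ such that adding $[-\rho,\rho]^n$ to any such polytope creates no
new integer point. For $y\in\cal F$ let
\[
A_{i,y}=\Co\{x\in{\cal F}:\ f_i(x)<f_i(y)\}+[-\rho,\rho]^n.
\]
By convexity, the integer points of $A_{i,y}$ are exactly the feasible points
$x$ with $f_i(x)<f_i(y)$. By Lemma \ref{scalar}, linear optimization over
$A_{i,y}$ takes at most $c\log R$ evaluations.

\begin{algorithm}
\caption{LISTFRONT}
\begin{algorithmic}[1]
\State Set $L=\emptyset$. Find $z\in\cal F$ by Lemma \ref{scalar}, and return
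$L$ if there is none.
\Statex \fbox{PHASE 1 - Add a Pareto optimal point}
\State\label{again} Compute a minimizer $y$ of $\sum_if_i(x)$ over
$\{x\in{\cal F}:F(x)\leqq F(z)\}$, and add $y$ to $L$.
\Statex \fbox{PHASE 2 - Look for a missing point}
\State Add $A_{1,y},\dots,A_{q,y}$ to the family of sets, extend the set $T$ of
Theorem \ref{trans}, and evaluate the new points of $T\cap X$.
\State {\bf If} some $z\in T\cap\cal F$ satisfies $F(y)\leqq F(z)$ for no
$y\in L$, {\bf then} go to Step \ref{again}.
\State Return $L$.
\end{algorithmic}
\end{algorithm}

\subsection{Complexity analysis}

\begin{theorem}\label{exact}
Let Assumption \ref{convex} hold, let $n_c=0$, and let the Pareto front have
$K\ge1$ points. Algorithm LISTFRONT, which does not need to know $K$, returns a
complete list after at most
\[
c\,(qK)^{n(n+1)/2}(\log R)^c
\]
evaluations, where $c$ depends only on $n$.
\end{theorem}
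{\bf Proof}. Phase 1 produces a Pareto optimal point. Its image is new, because
no earlier point $y$ of $L$ has $F(y)\leqq F(z)$. Hence there are at most $K$
iterations, and the family has at most $qK$ sets.

Suppose that in Phase 2 some Pareto optimal $x$ has $F(x)\notin F(L)$. For each
$y\in L$ there is an index $i(y)$ with $f_{i(y)}(x)<f_{i(y)}(y)$. Thus
$\bigcap_{y\in L}A_{i(y),y}$ contains the ball of radius $\rho$ centered at $x$,
and so it contains a point $z\in T$. This point passes the test of Phase 2.
Therefore the algorithm stops only with a complete list. The bound follows from
Lemma \ref{scalar} and from Theorem \ref{trans}, applied with $R+1$ in place of
$R$ and with $\ell=c\log R$. $\hfill\Box$
\par\medskip

For fixed $q$, the box scheme of \cite{klv} finds a complete list by solving
$O(K^{\lfloor q/2\rfloor})$ problems of the form
$\min\{\sum_if_i(x):x\in{\cal F},\ f_i(x)<u_i\text{ for all }i\}$, where the
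$u_i$ may be infinite. With Lemma \ref{scalar} this takes
$O(K^{\lfloor q/2\rfloor}\log R)$ evaluations. The better of the two methods
therefore uses at most $cK^\mu(\log R)^c$ evaluations, where $c=c(n,q)$ and
\begin{equation}\label{mu}
\mu=\min\{\lfloor q/2\rfloor,\ n(n+1)/2\}.
\end{equation}

In the mixed integer case, one application of Theorem \ref{trans} is enough.

\begin{theorem}\label{approx}
Let Assumptions \ref{convex} and \ref{bounded} hold, and let $0<\eps\le1$. An
$\eps$-Pareto list, consisting of evaluated points, can be computed with at most
$c\,(q/\eps)^\nu(\log(M/\eps))^c$ evaluations, where $c$ depends only on $n$.
\end{theorem}
{\bf Proof}. Let $\delta=1/\lceil8M/\eps\rceil$. Let $S$ be the set of points of
$X\cap(\Ze^{n_z}\times\delta\Ze^{n_c})$ at which all the $g_j$ are at most
$\eps/8$. For each $i$ and each power $\theta$ of $1+\eps/4$ in $[1,2M]$, put
\[
A_{i,\theta}=\Co\{x\in S:\ f_i(x)\le\theta\}+[-\delta,\delta]^n.
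\]
There are at most $cq\eps^{-1}\log M$ such polytopes, and their inequalities
have encoding length at most $c\log(M/\eps)$. After rescaling the continuous
variables, Lemma \ref{scalar} optimizes over one of them with $c\log(M/\eps)$
evaluations. Compute $T$ by Theorem \ref{trans} with $\rho=\delta$. Project its
points onto $X$, evaluate them, and keep those at which all the $g_j$ are at
most $\eps$. The cost is as stated.

Let $x\in\cal F$. Rounding its continuous coordinates gives $\bar x\in S$ with
$f_i(\bar x)\le f_i(x)+\eps/8$. Choose thresholds with
$f_i(\bar x)\le\theta_i\le(1+\eps/4)f_i(\bar x)$. The set
$\bigcap_iA_{i,\theta_i}$ contains the ball of radius $\delta$ centered at
$\bar x$, so it contains a point of $T$. The projection $x'$ of this point lies
in $X\cap Z$ and is within $\delta$, in the maximum norm, of each of the
corresponding convex hulls. Hence $g_j(x')\le\eps/4$ for all $j$. Since
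$f_i(x)\ge1$, we also have
\[
f_i(x')\le(1+\eps/4)(f_i(x)+\eps/8)+\eps/8\le(1+\eps)f_i(x).
\]
This concludes the proof. $\hfill\Box$

\section{Lower bounds}
In this section we construct problems on which the exponents $\mu$ and $\nu$
are nearly attained.

\paragraph{Construction of the grids}\ \par
For an integer $b\ge2$ let $[b]=\{0,\dots,b-1\}$. Given a nonempty
$G\subseteq[b]^p$ and distinct points $z(s)\in\Ze^{k+n_c}$, $s\in G$, define
\[
P_i^{\le}(\tau)=\Co\{z(s):s_i\le\tau\},\qquad
P_i^{\ge}(\tau)=\Co\{z(s):s_i\ge\tau\}.
\]
For $t\in[b]^p$ let
$C(t)=\bigcap_{i=1}^p\big(P_i^{\le}(t_i)\cap P_i^{\ge}(t_i)\big)$.

\begin{definition}[Grid]
The points $z(s)$ form a $(k,p)$-grid if $C(t)\cap(\Ze^k\times\Re^{n_c})$ equals
$\{z(t)\}$ for $t\in G$ and is empty for $t\notin G$. The size of the grid is
$|G|$. Its height is the least integer $D\ge1$ that bounds all the coordinates
in absolute value. The grid is exposed if each $z(s)$ is a vertex of
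$P_p^{\le}(s_p)$.
\end{definition}

The next proposition shows that one more integer variable can carry almost as
many new digits $s_i$ as there are variables in all.

\begin{proposition}\label{lift}
Let $k\ge2$, and suppose that a $(k-1,p)$-grid of size $\sigma$ and height $D$
exists, with $p\ge1$. Then there exist
\begin{itemize}
\item[(a)] a $(k,p+j)$-grid of size $b^j\sigma$, for each integer $j$ with
$0\le2j\le k+n_c-1$;
\item[(b)] a $(k,p+h)$-grid of size at least $b^{h-1}\sigma/h$, for each integer
$h$ with $1\le h\le k+n_c-1$.
\end{itemize}
They have height at most $(bD)^c$, and are exposed if the given grid is.
\end{proposition}
{\bf Proof}. For $j=0$, add an integer coordinate equal to zero. In the other
cases we choose a set $S\subseteq[b]^h$ on which $\sum_is_i$ has a constant
value $\Sigma$. In case (b), $S$ consists of all the vectors with the most
frequent sum, so $|S|\ge b^{h-1}/h$. In case (a), put $h=2j$ and let $S$ consist
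of the vectors with $s_{2i}=b-1-s_{2i-1}$ for $i\le j$.

\underline{The maps}. Write the points of the given space as $(\xi,w)$, where
$\xi$ is an integer variable and $w\in\Re^{k+n_c-2}$. Put $B=2D+1$, and let
$\Omega$ be a large integer to be chosen. For $s\in S$ define
\[
a_i(s)=\sum_{l\le i}s_lb^{l-1},\qquad
Y_i=Ba_i(s)^2+2a_i(s)\xi,\qquad
v_i=\Omega s_i+Y_i-Y_{i-1},
\]
with $a_0=Y_0=0$. Define $\iota_s(\xi,w)=(x,y,r)$ by
\[
x=Ba_h(s)+\xi,\qquad y=Y_h,\qquad
r_i=\begin{cases}\Omega v_i+w_i,&i<h,\\ w_i,&i\ge h.\end{cases}
\]
Here $x$ and $y$ are integer variables, and $r_i$ has the same type as $w_i$.
The map $\iota_s$ is affine and injective, with integer coefficients. A point
satisfies the integrality requirements if and only if its image does.

Let $z'(s')$, $s'\in G'$, be the given grid, and put
$z(s,s')=\iota_s(z'(s'))$ for $(s,s')\in S\times G'$. We call these the
{\em new points}. For $t\in S$ let
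\[
\pi_t(x,y,r)=y-2a_h(t)x+Ba_h(t)^2 .
\]
At a new point with first label $s$, put $\Delta_i=a_i(s)-a_i(t)$ and
\begin{equation}\label{Pi}
\Pi_i=B\Delta_i^2+2\Delta_i\xi
=Y_i-2a_i(t)\big(Ba_i(s)+\xi\big)+Ba_i(t)^2 .
\end{equation}
Then $\Pi_0=0$ and $\Pi_h=\pi_t$. Since $a_h$ is injective and $B>2|\xi|$,
\begin{equation}\label{face}
\pi_t(z(s,s'))=0\ \text{ if }s=t,\qquad\pi_t(z(s,s'))>0\ \text{ if }s\ne t.
\end{equation}
In particular, the new points are distinct.

\underline{Splitting $\pi_t$ among the digits}. On the new points define
\[
\gamma_i=\Omega(s_i-t_i)+\Pi_i-\Pi_{i-1},\qquad i=1,\dots,h.
\]
The sum of the digits is constant, so $\sum_i\gamma_i=\pi_t$. If $s_i=t_i$,
then $\Delta_i=\Delta_{i-1}$ and $\gamma_i=0$. The numbers $|Y_i|$ and $|\Pi_i|$
are at most $(bD)^c$, independently of $\Omega$. Hence, for large $\Omega$,
\begin{equation}\label{sign}
\gamma_i\le0\quad\text{whenever }s_i\le t_i.
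\end{equation}
Next we show that $s_i$ and $\gamma_i$ are almost affine functions of $(x,y,r)$.
Define the affine functions
\[
\hat v_i=r_i/\Omega\ \ (i<h),\qquad
\hat v_h=\Omega\Sigma+y-\sum_{i<h}\hat v_i,\qquad
\hat s_i=\hat v_i/\Omega\ \ (i\le h).
\]
Because $\sum_iv_i=\Omega\Sigma+y$, on the new points we have
$|\hat v_i-v_i|\le hD/\Omega$ and $|\hat s_i-s_i|\le(bD)^c/\Omega$. By
(\ref{Pi}) and the identity $\xi=x-Ba_h(s)$, the difference $\gamma_i-v_i$ is an
affine function of $(s_1,\dots,s_h,x)$. Apart from its constant term, its
coefficients are at most $(bD)^c$ in absolute value, independently of $\Omega$.
Substituting $\hat v_i$ for $v_i$ and $\hat s$ for $s$ gives an affine function
$\hat\gamma_i$ of $(x,y,r)$. We can therefore fix $\Omega\le(bD)^c$ so that, for
every $t\in S$, (\ref{sign}) holds and
\begin{equation}\label{errors}
|\hat s_i-s_i|\le\frac1{3h},\qquad|\hat\gamma_i-\gamma_i|\le\frac1{3h}
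\qquad\text{on all the new points.}
\end{equation}
This also gives the bound on the height.

\underline{The grid property}. Let $t\in S$, and let
$u\in\Ze^k\times\Re^{n_c}$ belong to $P_i^{\le}(t_i)$ for $i=1,\dots,h$. By
(\ref{sign}) and (\ref{errors}), $\hat\gamma_i(u)\le1/(3h)$ for each $i$.
Moreover, $\pi_t\le\sum_i\hat\gamma_i+1/3$ on the convex hull of the new points.
Hence $0\le\pi_t(u)\le2/3$. Since $\pi_t(u)$ is an integer, it is zero.

Suppose now that $u\in C(t,t')$. By (\ref{face}), a representation of $u$ as a
convex combination of new points can use only points with first label $t$.
Applying this to the hulls of the last $p$ digits shows that $u=\iota_t(u')$,
where $u'$ lies in the set $C(t')$ of the given grid and satisfies the
integrality requirements. Therefore $t'\in G'$ and $u=z(t,t')$.

In case (b) it remains to consider $t\in[b]^h\setminus S$. If $u\in C(t,t')$,
then (\ref{errors}) gives $|\hat s_i(u)-t_i|\le1/(3h)$ and
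$|\sum_i\hat s_i(u)-\Sigma|\le1/3$. This forces $\sum_it_i=\Sigma$, a
contradiction. In case (a) we delete the digits $s_2,s_4,\dots,s_{2j}$ from the
labels. This does not change the sets $C(t,t')$ with $t\in S$, because
$s_{2i}\le t_{2i}$ is equivalent to $s_{2i-1}\ge t_{2i-1}$, and similarly for
the reverse inequality. The remaining new digits range over all of $[b]^j$.

Finally, by (\ref{face}), $\iota_s$ maps each hull of the last digit in the
given grid onto a face of the corresponding new hull. Vertices therefore remain
vertices. $\hfill\Box$

\paragraph{Results on integer problems}\ \par
Let $n_c=0$. We start from the points
\[
z(s)=(x,y)=(Bs_1-s_1^2,\ s_2-s_1),\qquad s\in[b]^2,\quad B=2b^2.
\]
They form a $(2,2)$-grid. Indeed, $x$ increases with $s_1$, so it is fixed on
$C(t)$. Also, $y+x/B=s_2-s_1^2/B$ at $z(s)$, so $y+x/B\in(t_2-1,t_2]$ on $C(t)$,
which fixes the integer $y$. The grid is exposed, because $z(t)$ is the unique
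maximizer of $y+x/(B-2t_1)$ among the points with $s_2\le t_2$. The points with
$s_1=0$ form an exposed $(2,1)$-grid.

For $n\ge3$, apply Proposition \ref{lift} with $k=3,\dots,n-1$. Since
$\sum_{k=3}^{n-1}\lfloor(k-1)/2\rfloor=\lfloor(n-2)^2/4\rfloor$, we obtain
exposed $(n-1,p)$-grids of height at most $b^c$ and of size
\begin{equation}\label{sizes}
\begin{array}{ll}
b^p,&\text{for }1\le p\le2+\lfloor(n-2)^2/4\rfloor,\\[.3em]
\text{at least }b^{p-n+3}/c,&\text{for }2\le p\le1+(n-1)(n-2)/2.
\end{array}
\end{equation}
In both cases $p\le2^{n-2}$. The next lemma turns orderings of integer points
into convex functions.

\begin{lemma}\label{layers}
Let $X\cap\Ze^n$ be partitioned into layers $S_1,S_2,\dots$ so that every point
of $S_l$ is a vertex of $\Co(S_1\cup\dots\cup S_l)$. There is $\Gamma\ge4$ such
that every function with values in $[\Gamma^l/2,\Gamma^l]$ on each $S_l$ extends
to a convex piecewise linear function on $X$.
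\end{lemma}
{\bf Proof}. There are finitely many ways of writing an integer point of $X$ as
a convex combination of affinely independent integer points of $X$. Let
$\lambda\le1/2$ be a positive lower bound on their nonzero weights, and put
$\Gamma=2/\lambda$. A nontrivial combination representing $x\in S_l$ uses a
point in a later layer. The corresponding combination of function values is
thus at least $\lambda\Gamma^{l+1}/2=\Gamma^l$. So the lower convex envelope
agrees with the function at every integer point. $\hfill\Box$

\begin{theorem}\label{lowexact}
Let $n_c=0$, $n\ge3$ and $q\ge2$. With $\mu$ as in (\ref{mu}), let
\[
\mu'=\max\Big\{\min\big\{\lfloor q/2\rfloor,\ 2+\lfloor(n-2)^2/4\rfloor\big\},
\ \mu-3n+5\Big\}.
\]
There is $c=c(n,q)$ such that the following holds for $K\ge c$ and $R\ge K^c$.
Suppose that a randomized method returns a complete list with probability at
least $2/3$ on every problem that satisfies Assumption \ref{convex}, has $m=0$,
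and has at most $K$ points on its front. Then on one of these problems it makes
at least $K^{\mu'}/c$ evaluations in expectation.
\end{theorem}
{\bf Proof}. Note that $1+(n-1)(n-2)/2=n(n+1)/2-(2n-2)$. By (\ref{sizes}) we can
therefore choose $p\le\lfloor q/2\rfloor$, put $b=\lfloor(K-1)/p\rfloor-1$, and
find an exposed $(n-1,p)$-grid with $|G|\ge b^{\mu'}/c$. Translate it into the
face $x_n=0$ of $X$. Choose distinct
$\omega^1,\dots,\omega^p\in\{0,1\}^{n-2}$, and define $p(b+1)\le K-1$
{\em guards}
\[
y(i,\tau)=(\tau,\omega^i,1),\qquad i=1,\dots,p,\quad\tau=0,\dots,b.
\]

\underline{The objectives}. For each $i\le p$ we arrange the integer points of
$X$ into blocks in two ways. Both arrangements begin with a block containing the
guards $y(i',\tau)$ with $i'\ne i$. They continue as follows, where a polytope
stands for its integer points that have not yet been placed:
\[
\begin{array}{ll}
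f_{2i-1}:&y(i,0),\ P_i^{\le}(0),\ y(i,1),\ \dots,\ P_i^{\le}(b-1),\ y(i,b),\ X;
\\[.3em]
f_{2i}:&y(i,b),\ P_i^{\ge}(b-1),\ y(i,b-1),\ \dots,\ P_i^{\ge}(0),\ y(i,0),\ X.
\end{array}
\]
Call a set of integer points {\em full} if it contains all the integer points
of its convex hull. Each initial union of blocks is full. Indeed, before the
last block the integer points of the hull lie in its faces $x_n=0$ and $x_n=1$,
and the $\omega^i$ are vertices of the unit cube.

We make one change, for $f_{2p-1}$ only. For each $\tau\in[b]$, the points $z(s)$
with $s_p=\tau$ are moved into the block of $y(p,\tau+1)$, which we call a
{\em special} block. Since the grid is exposed, these points are not in
$P_p^{\le}(\tau-1)$, and a special block consists of vertices of the hull of the
initial union that ends with it. Removing vertices from a full set leaves a full
set, so all the initial unions remain full.

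If $S\subsetneq S'$ are full, then $\Co(S')$ has a vertex outside $S$. By
removing such vertices one at a time, we split every nonspecial block into
single-point layers. Each special block is one layer. The layers satisfy the
hypothesis of Lemma \ref{layers}. Give each objective the value $\Gamma^l$ on
its $l$th layer, and let any objectives beyond the first $2p$ be zero. This
defines a convex $F$. For $s\in G$, let $F^s$ be obtained by halving the single
value $f_{2p-1}(z(s))$. By the lemma, $F^s$ also has a convex extension.

\underline{The fronts}. Let $x$ be an integer point that is not a guard. Before
the change made above, $y(i,\tau)$ precedes $x$ in all $2p$ arrangements if and
only if
\begin{equation}\label{guard}
x\notin P_i^{\le}(\tau-1)\cup P_i^{\ge}(\tau).
\end{equation}
Suppose that (\ref{guard}) fails for all $i$ and $\tau$. The case $\tau=0$ gives
$x\in P_i^{\ge}(0)$. Let $t_i\in[b]$ be largest with $x\in P_i^{\ge}(t_i)$. The
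case $\tau=t_i+1$ gives $x\in P_i^{\le}(t_i)$. Hence $x\in C(t)$, so $x$ is a
point of the grid. Conversely, (\ref{guard}) fails for all $i$ and $\tau$ when
$x=z(s)$.

The change affects only one comparison between $z(s)$ and a guard: it creates a
tie with $y(p,s_p+1)$ in $f_{2p-1}$. We have $z(s)\notin P_p^{\ge}(s_p+1)$, since
otherwise $z(s)$ would lie in a set $C(t)$ with $t\ne s$. So under $F$ this
guard dominates $z(s)$. Thus, under $F$, every point that is not a guard is
dominated by a guard.

Under $F^s$ the tie is broken, and no guard dominates $z(s)$. All the other
points that are not guards remain dominated by guards. Therefore $z(s)$ is
Pareto optimal for $F^s$. No other point has the same image, because $f_{2p}$ is
injective on the integer points. All these problems have at most $K$ points on
their fronts.

\underline{The count}. The method outputs $z(s)$ with probability at most $1/3$
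on $F$, and with probability at least $2/3$ on $F^s$. With the same random
choices, the two runs coincide unless $z(s)$ is evaluated. Hence, on $F$, each
$z(s)$ is evaluated with probability at least $1/3$. The expected number of
evaluations is at least $|G|/3\ge K^{\mu'}/c$. $\hfill\Box$
\par\medskip

Since $R$ can be taken polynomial in $K$, no factor polylogarithmic in $R$ can
compensate for an exponent below $\mu'$. The objectives in this proof take very
large values, and the theorem makes no claim for functions of restricted range.

\paragraph{Results on mixed integer problems}\ \par

\begin{theorem}\label{lowapprox}
Let $n_z\ge1$. For every $q\ge c$ there is a problem with $q$ objectives and
$m=0$, satisfying Assumptions \ref{convex} and \ref{bounded} with $M\le q^c$,
for which every $\eps$-Pareto list with $\eps\le1$ has at least
$q^{\nu-n_c-2n_z+2}/c$ points.
\end{theorem}
{\bf Proof}. The points $z(s)=s$, $s\in[b]^{1+n_c}$, form a $(1,1+n_c)$-grid.
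Apply Proposition \ref{lift}(b) with $h=k+n_c-1$ for $k=2,\dots,n_z$. This gives
an $(n_z,p)$-grid with $p\le c$, height at most $b^c$, and size at least
$b^{\nu'}/c$, where
\[
\nu'=1+n_c+\sum_{k=2}^{n_z}(k+n_c-2)=\nu-n_c-2n_z+2 .
\]
Take $b=\lfloor q/(2p)\rfloor$, and translate the grid into a box $X$ with
$R\le b^c$.

Fix distinct $s,t\in G$ and the integer coordinates of a point $x\in X\cap Z$.
Over the continuous coordinates, minimize the largest maximum-norm distance from
$x$ to the polytopes defining $C(s)$ and $C(t)$. The minimum is positive by the
grid property. It is the value of a linear program in $n_c+1$ variables with
integer data bounded by $b^c$. By Cramer's rule it exceeds $1/\Lambda$ for some
$\Lambda\le b^c$ that is independent of all these choices.

For each of the at most $2pb$ nonempty polytopes $P=P_i^{\le}(\tau)$ or
$P=P_i^{\ge}(\tau)$ with $\tau\in[b]$, introduce the objective
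$1+\Lambda\operatorname{dist}_\infty(x,P)$. Let the remaining objectives equal
one. The assumptions hold with $M\le q^c$. If $F(x)\leqq2F(z(s))$, then $x$ is
within $1/\Lambda$ of every polytope defining $C(s)$. So one point of $X\cap Z$
can approximate at most one $z(s)$, and the list has at least $|G|$ points.
$\hfill\Box$
\par\medskip

Enlarging these polytopes by $1/\Lambda$ shows, in the same way, that the
exponent of $N$ in Theorem \ref{trans} cannot be lowered below
$\nu-n_c-2n_z+2$.

\section{Conclusions}
We have studied the number of evaluations needed to obtain a whole Pareto front
of a convex black-box problem with unrelaxable integer variables, in fixed
dimension.

For $n\ge3$ integer variables and no continuous ones, the exponent of the size
of the front is $\min\{\lfloor q/2\rfloor,n(n+1)/2\}$ up to an additive $3n-5$.
It is exactly $\lfloor q/2\rfloor$ for up to about $n^2/2$ objectives. For
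relative approximations of mixed integer fronts under Assumption \ref{bounded},
the exponent of the number of objectives in the size of the list is
$(n_z+1)(n_z+2n_c)/2$ up to an additive $n_c+2n_z-2$, and the upper exponent is
attained by a derivative-free method.

These additive gaps remain open, as do the best powers of $1/\eps$ and of the
logarithms. Our constants grow rapidly with the dimension, and we have not
tested the algorithms numerically.

\begin{thebibliography}{99}\small
\bibitem{aw} G. Averkov and R. Weismantel. Transversal numbers over subsets of
linear spaces. {\em Adv. Geom.} 12, 2012.
\bibitem{bkp} I. B\'ar\'any, M. Katchalski and J. Pach. Quantitative Helly-type
theorems. {\em Proc. Amer. Math. Soc.} 86, 1982.
\bibitem{bm} I. B\'ar\'any and J. Matou\v{s}ek. A fractional Helly theorem for
convex lattice sets. {\em Adv. Math.} 174, 2003.
\bibitem{basu} A. Basu, H. Jiang, P. Kerger and M. Molinaro. Information
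complexity of mixed-integer convex optimization. arXiv:2308.11153.
\bibitem{btn} A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the
second-order cone. {\em Math. Oper. Res.} 26, 2001.
\bibitem{dmulti} J. Bigeon, S. Le Digabel and L. Salomon. DMulti-MADS: mesh
adaptive direct multisearch for bound-constrained blackbox multiobjective
optimization. {\em Comput. Optim. Appl.} 79, 2021.
\bibitem{bp} V. Blanco and J. Puerto. Short rational generating functions for
multiobjective linear integer programming. arXiv:0712.4295.
\bibitem{chkm} W. Cook, M. Hartmann, R. Kannan and C. McDiarmid. On integer
points in polyhedra. {\em Combinatorica} 12, 1992.
\bibitem{cdgr} A. L. Cust\'odio, Y. Diouane, R. Garmanjani and E. Riccietti.
Worst-case complexity bounds of directional direct-search methods for
multiobjective optimization. arXiv:1909.08099.
\bibitem{dms} A. L. Cust\'odio, J. F. A. Madeira, A. I. F. Vaz and L. N.
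Vicente. Direct multisearch for multiobjective optimization. {\em SIAM J.
Optim.} 21, 2011.
\bibitem{dhk} J. A. De Loera, R. Hemmecke and M. K\"oppe. Pareto optima of
multicriteria integer linear programs. {\em INFORMS J. Comput.} 21, 2009.
\bibitem{doignon} J.-P. Doignon. Convexity in cristallographical lattices.
{\em J. Geom.} 3, 1973.
\bibitem{ehlers} R. Ehlers. Computing the complete Pareto front.
arXiv:1512.05207.
\bibitem{fjt} N. Frankl, A. Jung and I. Tomon. The quantitative fractional
Helly theorem. Preprint, 2024.
\bibitem{gls} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. {\em Geometric
Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{kl} R. Kannan and L. Lov\'asz. Covering minima and lattice-point-free
convex bodies. {\em Ann. of Math.} 128, 1988.
\bibitem{krsv} H. Kaplan, N. Rubin, M. Sharir and E. Verbin. Efficient colored
orthogonal range counting. {\em SIAM J. Comput.} 38, 2008.
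\bibitem{kerger} P. Kerger. Closing the oracle-complexity gap in
derivative-free convex optimization: a near-quadratic lower bound from exact
function values. arXiv:2607.13335.
\bibitem{klv} K. Klamroth, R. Lacour and D. Vanderpooten. On the representation
of the search region in multi-objective optimization. {\em European J. Oper.
Res.} 245, 2015.
\bibitem{larson} J. Larson, S. Leyffer, P. Palkar and S. M. Wild. A method for
convex black-box integer global optimization. arXiv:1903.11366.
\bibitem{lenstra} H. W. Lenstra, Jr. Integer programming with a fixed number of
variables. {\em Math. Oper. Res.} 8, 1983.
\bibitem{source} G. Liuzzi and S. Lucidi. A derivative-free approach to mixed
integer constrained multiobjective nonsmooth optimization. arXiv:2204.06830.
\bibitem{ll25} G. Liuzzi and S. Lucidi. Worst-case complexity analysis of
derivative-free methods for multi-objective optimization. arXiv:2505.17594.
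\bibitem{dfmo} G. Liuzzi, S. Lucidi and F. Rinaldi. A derivative-free approach
to constrained multiobjective nonsmooth optimization. {\em SIAM J. Optim.} 26,
2016.
\bibitem{macbeath} A. M. Macbeath. A theorem on non-homogeneous lattices.
{\em Ann. of Math.} 56, 1952.
\bibitem{py} C. H. Papadimitriou and M. Yannakakis. On the approximability of
trade-offs and optimal access of Web sources. {\em Proc. 41st FOCS}, 2000.
\bibitem{veselov} S. I. Veselov, D. V. Gribanov, N. Yu. Zolotykh and A. Yu.
Chirkov. A polynomial algorithm for minimizing discrete convic functions in
fixed dimension. {\em Discrete Appl. Math.} 283, 2020.
\end{thebibliography}

\end{document}
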